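# A PARALLEL LOWER BOUND FOR TESTING MEMBERSHIP IN A MATROID POLYHEDRON

Claude

*Autonomous unpublished manuscript*

A randomized algorithm that makes polynomially many calls on a rank oracle needs $\Omega((n/\log n)^{1/3})$ rounds of calls to decide whether a single matroid on $n$ elements, even a transversal one, is the union of two disjoint bases. The same bound therefore holds for testing membership in a matroid polyhedron, and it persists when each call returns an entire minor on $n^{2/3}$ elements. Earlier polynomial bounds for rank oracles used two different matroids.

## 1. Introduction

Let $r$ be the rank function of a matroid on a set $E$ of $n$ elements. For $x\in\mathbf R^E$ and $A\subseteq E$, write $x(A)=\sum(x_j:j\in A)$. The *matroid polyhedron* is

$$P(r)=\{y\in\mathbf R^E:\ y\ge 0,\ y(A)\le r(A)\text{ for all }A\subseteq E\}.$$

A non-negative vector $x$ belongs to $P(r)$ exactly when the submodular function $g(A)=r(A)-x(A)$ has minimum zero. Even constant vectors $x$ give classical problems. In particular, by a theorem of Edmonds [11], $E$ can be covered by $t$ independent sets if and only if $(1/t,\dots,1/t)\in P(r)$.

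We ask how far the minimization of such a function can be carried out in parallel. An algorithm works in *rounds*. In each round it submits a list of sets to an oracle and receives their values, and the list may depend on the answers of earlier rounds. Computation between rounds is free. The question is how many rounds are needed when the total number of calls is polynomial in $n$.

General submodular functions can be minimized in polynomial time, by the ellipsoid method [13] or combinatorially [14], [18]. Balkanski and Singer [2] proved that $\Omega(\log n/\log\log n)$ rounds are necessary. Chakrabarty, Chen and Khanna [4] obtained $\Omega((n/\log n)^{1/3})$ for integer-valued functions bounded by $n$, and for the intersection of two matroids given by rank oracles. When large values are allowed the bound rises to $\Omega(n/\log n)$ [5]. For one matroid there is the older bound of Karp, Upfal and Wigderson [15] for finding a basis. That bound concerns an independence oracle, however, and a rank oracle yields a basis in one round.

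Cunningham [10] singled out two classes of submodular functions that had good combinatorial algorithms before the general problem did: cut functions [9], and the functions $r-x$ above [8]. A cut function is a quadratic polynomial in the incidence vector of $A$, so one round of $O(n^2)$ calls determines it. For the second class we know of no earlier superconstant lower bound on the number of rounds. The usual reductions do not transfer the bound of [4], because they merge two matroids into their union, and a rank oracle for the union already solves the problem.

Here we show that the bound of [4] holds for the second class. It holds for the vector $x=(1/2,\dots,1/2)$, for transversal matroids, and for an oracle much stronger than the rank oracle. It also applies to the problem raised in [10, Section 4.3], that of expressing a known point as a convex combination of vertices. We do not improve the exponent $1/3$ for general functions, nor do we prove that it is best possible for one matroid.

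As in [2], [4], [15] and [17], the hard instance has a sequence of hidden layers, of which each round uncovers only one. In [4] the later layers are concealed by a mismatch between the chains of flats of two matroids. With one matroid we use instead the difference between a fractional point and a random set of the same density. The vector $(1/2,\dots,1/2)$ gives weight one to every pair of elements, whereas a random half of $E$ misses about a quarter of any large family of disjoint pairs. We arrange that the rank lost in this way in one layer conceals all later layers, including a violated inequality at the end.

## 2. Preliminaries

We first recall the description of $P(r)$ from [12].

**Theorem 2.1.** (Edmonds) *The vertices of $P(r)$ are the incidence vectors of the independent sets, and for every $x\ge0$,*

$$\max\big(y(E):\ y\le x,\ y\in P(r)\big)=\min\big(r(A)+x(E\setminus A):\ A\subseteq E\big).\qquad∎$$

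A bipartite graph with sides $E$ and $F$ defines a *transversal matroid* on $E$, whose independent sets are the sets that can be matched into $F$. Let $N(D)$ denote the set of neighbours of $D\subseteq E$. König's theorem gives the rank function.

**Lemma 2.2.** *In a transversal matroid, $r(X)=\min\big(|N(D)|+|X\setminus D|:\ D\subseteq X\big)$.* ∎

We also need a standard concentration estimate.

**Lemma 2.3.** *Let $(u_1,\dots,u_L)$ be a uniformly random sequence of distinct elements of a finite set $U$. Let $h$ be a function of the sequence which changes by at most $2$ when a transposition of $U$ is applied to the sequence. Then for $\eta>0$,*

$$\Pr\big(|h-\mathbf Eh|>\eta\big)\le 2\exp\big(-\eta^2/(8L)\big).$$

**Proof.** Fix $u_1,\dots,u_{l-1}$, and let $a,b$ be two unused elements. Transposing $a$ and $b$ maps the completions with $u_l=a$ bijectively onto those with $u_l=b$. The two conditional expectations of $h$ therefore differ by at most $2$. Hence the martingale $\mathbf E(h\mid u_1,\dots,u_l)$ has increments of absolute value at most $2$, and Azuma's inequality [1] gives the bound. ∎

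Finally we specify the stronger oracle. A *query of width $w$* is a pair $(C,Y)$ of disjoint subsets of $E$ with $|Y|=w$. Its answer is the whole table of values $r(X)$ for $C\subseteq X\subseteq C\cup Y$. Thus one query reveals the minor on $Y$ obtained by contracting $C$ and deleting the other elements. An ordinary rank query has width zero.

A deterministic algorithm is any rule that chooses the queries of each round, and eventually an output, from the answers received so far. A randomized algorithm is a probability distribution over such rules. We count at least one round for every algorithm. We may assume that the limits on rounds, queries and width are respected for every sequence of answers, by making the algorithm halt and reject rather than exceed them. It does the same on answers for which it makes no provision.

## 3. The lower bound

Our results all follow from the existence of two matroids that are hard to tell apart once their elements have been permuted.

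**Theorem 3.1.** *Let $t\ge2$ and $k\ge1$ be integers, and let $n\ge2080\,tk^2$ be a multiple of $t$. There are transversal matroids $M^+$ and $M^-$ on $n$ elements, both of rank $n/t$, with rank functions $r^+$ and $r^-$, such that:*

(a) *$M^+$ is the union of $t$ disjoint bases.*

(b) *Some set $A$ satisfies $|A|-t\,r^-(A)\ge n/(4160\,tk)$.*

(c) *Suppose that the elements are labelled uniformly at random. For any randomized algorithm making at most $Q$ queries, each of width at most $n/(520\,tk)$, in at most $k$ rounds, the probabilities of accepting $M^+$ and $M^-$ differ by at most*

$$6kQ\exp\left(-\frac{n}{2^{28}t^2k^3}\right).$$

We begin with the construction. Put

$$R=\frac nt,\qquad d=8\left\lfloor\frac{n}{2080\,tk^2}\right\rfloor,\qquad z=\frac{kd}{8}.$$

Then $d\ge n/(520\,tk^2)$ and $R\ge260k^2d$. For $1\le i\le k$, put

$$s_i=(2k+1-i)d,\qquad c_i=s_1+\dots+s_i,$$

and let $c_0=0$ and $m=R-c_k$. We shall use the relations

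$$(k+1)d\le s_i\le 2kd,\qquad s_i-s_{i+1}=d\quad(i<k),\qquad m\ge256k^2d.\tag{1}$$

Divide $E$ into *layers* $P_1,\dots,P_k$ and a *tail* $T$, where $|P_i|=ts_i$ and $|T|=tm$. Divide each layer $P_i$ into $s_i$ *blocks* of $t$ elements. Choose $Z\subseteq T$ with $|Z|=z$. Write $E_i=P_1\cup\dots\cup P_i$, with $E_0=\emptyset$.

The other side $F$ of the bipartite graph is the disjoint union of sets $F_1,\dots,F_{k+1}$. For $i\le k$ the set $F_i$ has one vertex for each block of $P_i$, and $F_{k+1}$ has $m$ vertices. Thus $|F|=R$. The edges are as follows.

- An element of $P_i$ is joined to the vertex of its own block and to all of $F_1\cup\dots\cup F_{i-1}$.
- An element of $T\setminus Z$ is joined to all of $F$.
- An element of $Z$ is joined to all of $F$ in the graph defining $M^+$, and to all of $F\setminus F_{k+1}$ in the graph defining $M^-$.

For $X\subseteq E$, let $e_i(X)$ be the number of blocks of $P_i$ that are disjoint from $X$. Define

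$$\varphi_i(X)=c_i-e_i(X)+|X\setminus E_i|\quad(1\le i\le k),\qquad \varphi_*(X)=c_k+|X\setminus(E_k\cup Z)|.$$

Each of these functions is non-decreasing in $X$.

**Lemma 3.2.** *We have $r^+=\min(R,\varphi_1,\dots,\varphi_k)$ and $r^-=\min(r^+,\varphi_*)$.*

**Proof.** We apply Lemma 2.2. Both ranks are at most $|F|=R$. The set $D=X\cap E_i$ has at most $c_i-e_i(X)$ neighbours, so both ranks are at most $\varphi_i(X)$. In $M^-$ the choice $D=X\cap(E_k\cup Z)$ gives $r^-(X)\le\varphi_*(X)$.

Conversely, let $D\subseteq X$ and put $v=|N(D)|+|X\setminus D|$. If $D$ is empty, then $v=|X|\ge\varphi_1(X)$. If $D$ contains an element joined to all of $F$, then $v\ge R$. In $M^-$, if $D\subseteq E_k\cup Z$ and $D$ meets $Z$, then $|N(D)|=c_k$ and $v\ge\varphi_*(X)$.

In the remaining case $\emptyset\ne D\subseteq E_k$. Let $P_i$ be the last layer that $D$ meets. Then $N(D)$ contains the $c_{i-1}$ vertices of $F_1\cup\dots\cup F_{i-1}$, and $X\setminus D$ contains $X\setminus E_i$. Each of the $s_i-e_i(X)$ blocks of $P_i$ met by $X$ contributes at least one more to $v$, either through its vertex in $N(D)$ or through an element of $X\setminus D$. Hence $v\ge\varphi_i(X)$. ∎

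The differences between consecutive terms are

$$\varphi_{i+1}(X)-\varphi_i(X)=\big(s_{i+1}-|X\cap P_{i+1}|\big)+\big(e_i(X)-e_{i+1}(X)\big),\tag{2}$$

$$\varphi_*(X)-\varphi_k(X)=e_k(X)-|X\cap Z|.\tag{3}$$

For a random set of density $1/t$, the first bracket in (2) has mean zero. The second has positive mean, because $P_i$ has more blocks than $P_{i+1}$. This is what keeps the later terms from attaining the minimum.

To make this precise, label the positions of the construction by a uniformly random bijection with $E$, using the same labelling for both matroids. For $1\le j\le k$, put

$$r_j=\min(R,\varphi_1,\dots,\varphi_j).$$

The function $r_j$ depends only on the labels in the first $j$ layers. Call a query $(C,Y)$ *$j$-good* if

$$r^+(X)=r^-(X)=r_j(X)\quad\text{whenever}\quad C\subseteq X\subseteq C\cup Y.$$

**Lemma 3.3.** *Let $1\le j\le k$. Fix the labels in the first $j-1$ layers, and fix a query $(C,Y)$ of width at most $kd$. The conditional probability that the query is not $j$-good is at most*

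$$\delta=6k\exp\left(-\frac{d}{2^{18}tk}\right).$$

**Proof.** The unused labels form the set $U=E\setminus E_{j-1}$, and they are distributed uniformly over the remaining positions. We have $|U|=t(R-c_{j-1})\ge tm$. Let $\rho=|C\cap U|/|U|$, let $\beta$ be the probability that a uniformly random $t$-subset of $U$ is disjoint from $C$, and put $\eta=d/128$. For $j\le i\le k$,

$$\mathbf E|C\cap P_i|=t\rho s_i,\qquad \mathbf E\,e_i(C)=\beta s_i,\qquad \mathbf E|Y\cap P_i|\le\frac{s_i\,kd}{m}\le\eta,$$

where the last inequality uses (1).

Each of these three random variables is a function of the sequence of labels in $P_i$, which has length at most $2tkd$. A transposition of $U$ changes each of them by at most $2$. By Lemma 2.3, each is more than $\eta$ from its mean with probability at most $2\exp(-d/(2^{18}tk))$. So, except with probability $\delta$, all $i$ with $j\le i\le k$ satisfy

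$$|C\cap P_i|\le t\rho s_i+\eta,\qquad |e_i(C)-\beta s_i|\le\eta,\qquad |Y\cap P_i|\le2\eta.\tag{4}$$

We show that (4) makes the query $j$-good. Let $C\subseteq X\subseteq C\cup Y$. As in [4], sparse and dense queries are treated separately.

*Case 1: $t\rho\le1+1/(64k)$.* Since $|U|\ge256t$, for $0\le l<t$ we have

$$\frac{|C\cap U|}{|U|-l}\le\frac{256}{255}\,\rho\le\frac{256}{255}\cdot\frac{65}{64}\cdot\frac1t<\frac5{4t}.$$

The expression $(1-5/(4t))^t$ increases with $t$ for $t\ge2$. Hence

$$\beta=\prod_{l=0}^{t-1}\left(1-\frac{|C\cap U|}{|U|-l}\right)\ge\left(\frac38\right)^2>\frac18.$$

By (4), for $j\le i\le k$,

$$|X\cap P_i|\le t\rho s_i+3\eta,\qquad \beta s_i-3\eta\le e_i(X)\le\beta s_i+\eta.$$

Substituting in (2) and using (1), we obtain for $j\le i<k$

$$\varphi_{i+1}(X)-\varphi_i(X)\ge(1-t\rho)s_{i+1}+\beta d-7\eta\ge-\frac d{32}+\frac d8-\frac{7d}{128}>0.$$

Similarly, (3) gives

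$$\varphi_*(X)-\varphi_k(X)\ge\frac{(k+1)d}{8}-3\eta-z=\frac d8-\frac{3d}{128}>0.$$

Thus $\varphi_j(X)\le\dots\le\varphi_k(X)\le\varphi_*(X)$, and by Lemma 3.2 both ranks equal $r_j(X)$.

*Case 2: $t\rho>1+1/(64k)$.* For $j\le i\le k$, the first inequality in (4) gives

$$|C\setminus E_i|=|C\cap U|-\sum_{l=j}^{i}|C\cap P_l|\ge t\rho(R-c_i)-k\eta.$$

Now $e_i(C)\le2kd$ and $R-c_i\ge m\ge256k^2d$. Therefore

$$\varphi_i(X)\ge\varphi_i(C)\ge R+\frac{m}{64k}-2kd-k\eta\ge R+kd.$$

By (3), also $\varphi_*(X)\ge\varphi_k(X)-z\ge R$. So the terms $\varphi_{j+1},\dots,\varphi_k,\varphi_*$ may be omitted in Lemma 3.2, and again both ranks equal $r_j(X)$. ∎

**Proof of Theorem 3.1.** A set consisting of one element from each block and $m$ elements of $T$ can be matched onto $F$ in the graph of $M^+$. The set $E$ splits into $t$ such sets, which proves (a). Since $|T\setminus Z|\ge m$, there is a set of this form avoiding $Z$, and so $M^-$ also has rank $R$.

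For (b), take $A=E_k\cup Z$. Then $r^-(A)=c_k$ and $|A|=tc_k+z$, and $z\ge n/(4160\,tk)$.

For (c) it suffices, by averaging, to treat a deterministic algorithm. Its queries have width at most $n/(520\,tk)\le kd$. Consider an auxiliary run in which the queries of round $j$ are answered according to $r_j$, for $j=1,\dots,k$. The list of queries in round $j$ of this run is determined by $r_1,\dots,r_{j-1}$, and hence by the labels in the first $j-1$ layers. Conditional on those labels, Lemma 3.3 shows that each query in the list fails to be $j$-good with probability at most $\delta$. The expected number of such failures over the whole run is therefore at most $Q\delta$.

If there is no failure, then induction on the rounds shows that the real runs on $M^+$ and $M^-$ both coincide with the auxiliary run, and so have the same output. Hence the two probabilities of acceptance differ by at most $Q\delta$. Since $d\ge n/(520\,tk^2)$ and $520<2^{10}$, this proves (c). ∎

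**Corollary 3.4.** *Fix $t\ge2$. Let $n$ be a multiple of $t$, let $Q\ge2$ and $w\ge1$, and let $x=(1/t,\dots,1/t)$. Suppose that a randomized algorithm makes at most $Q$ queries of width at most $w$, and solves one of the following problems with probability at least $2/3$ on every transversal matroid with $n$ elements and rank $n/t$:*

(i) *decide whether $E$ is the union of $t$ disjoint bases;*

(ii) *decide whether $x\in P(r)$;*

(iii) *find the minimum value, or a minimizer, of $r(A)-x(A)$.*

*Then its number of rounds in the worst case is*

$$\Omega\left(\min\left\{\Big(\frac n{\log Q}\Big)^{1/3},\ \frac nw\right\}\right),$$

*where the implied constant depends only on $t$.*

**Proof.** By (a), the answers to (i) and (ii) are affirmative for $M^+$, and the minimum in (iii) is zero. By (b), the answers are negative for $M^-$, and so is the minimum. A minimizer gives the minimum value after one more query. It is therefore enough to consider a $k$-round algorithm whose probabilities of accepting the two matroids constructed for this $k$ differ by at least $1/3$.

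After deleting rounds without queries we have $k\le Q$. Theorem 3.1 then forces at least one of

$$k^2>\frac{n}{2080\,t},\qquad k>\frac{n}{520\,tw},\qquad k^3\ln(18Q^2)\ge\frac{n}{2^{28}t^2}.$$

Each of these implies the stated bound. ∎

Taking $t=2$, $Q$ polynomial in $n$ and $w\le n^{2/3}$ gives the result announced in the abstract. At the other extreme, any fixed number of rounds requires $2^{\Omega(n)}$ rank queries.

## 4. Remarks

Throughout this section $t$ is fixed, and queries are ordinary rank queries.

**4.1. Improving the bound.** For $t=2$, problem (i) is an intersection problem for a matroid and its dual, so about $n^{2/3}$ rounds suffice by the algorithm of Blikstad and Tu [3]. We leave the true exponent open. In our construction the step $d$ must exceed the random fluctuation within a layer, which has order $\sqrt{kd}$. This forces $d$ to have order at least $k$, and $n$ to have order at least $k^3$.

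The bound also limits the use of combined augmentations, as in [8] and [10, Section 4.1]. For a matroid, the auxiliary digraph belonging to polynomially many vertices of $P(r)$ can be built in one round. A method that learns about the matroid only through these digraphs must rebuild them $\Omega((n/\log n)^{1/3})$ times in the worst case, however many augmentations it combines in a step.

**4.2. Computing approximate values.** The fractional covering and packing numbers of a loopless matroid are

$$\max_{A\ne\emptyset}\frac{|A|}{r(A)}\qquad\text{and}\qquad\min_{r(A)<r(E)}\frac{|E\setminus A|}{r(E)-r(A)}.$$

Both equal $t$ for $M^+$. For $M^-$, the set $A=E_k\cup Z$ shows that the first is at least $t+z/c_k\ge t+1/(16k)$, and that the second is at most $t-z/m\le t-1/(4160k)$. An estimate of either number with additive error less than $1/(8320k)$ therefore distinguishes the two matroids. It follows that estimating either number to within $\varepsilon$, with $Q\ge2$ queries and success probability $2/3$, takes

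$$\Omega\big(\min\{1/\varepsilon,\ (n/\log Q)^{1/3}\}\big)$$

rounds.

**4.3. Computing a convex combination.** Cunningham [10, Section 4.3] observed that writing the optimal $y$ as a convex combination of vertices seems difficult even in some cases where both sides of the min–max formula are easy to find. For parallel oracle algorithms this difficulty can be proved.

On every relabelling of $M^+$, with $x=(1/t,\dots,1/t)$, the choices $y=x$ and $A=\emptyset$ are optimal in Theorem 2.1, and need no queries at all. Suppose that an algorithm expresses this $y$ as a convex combination of vertices of $P(r)$, with probability at least $2/3$ on each relabelling. Without using the oracle we can check the equation and, by Carathéodory's theorem, reduce the combination to at most $n+1$ terms. One more round checks that the corresponding sets are independent. The test never succeeds on $M^-$, since $x\notin P(r^-)$. Hence, with polynomially many queries, finding the combination takes $\Omega((n/\log n)^{1/3})$ rounds. The same argument applies to finding a partition into $t$ bases when one is promised to exist.

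**4.4. Some applications.** The matroid partition function $|E\setminus A|+\sum_{i=1}^t r_i(A)$ and the matroid intersection function $r_1(A)+r_2(E\setminus A)$, where the $r_i$ now denote rank functions, are two of the examples in [10, Section 4.4]. Corollary 3.4 applies to the first even when all the $r_i$ are equal. It applies to the second even when $r_2$ is the dual rank function of $r_1$, since the function is then $2r_1(A)+|E\setminus A|-r_1(E)$.

The difficulty lies in access through the oracle. Transversal matroids are linear, and for matroids given by a matrix, partition has a randomized parallel algorithm with polylogarithmic running time [16]. The structure of $M^+$ is also simple. It is an iterated free product, in the sense of Crapo and Schmitt [6], [7], of $k$ partition matroids and one uniform matroid.

Finally, there is a consequence for storage. Consider a deterministic algorithm for one of the problems in Corollary 3.4 that keeps only $b$ bits between oracle calls, each query being a function of those bits. It can ask about at most $2^b$ different sets, and all of them could be submitted in a single round. Hence $b=\Omega(n)$, whatever the running time, even if no storage is charged for writing the query.
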